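# TYPICAL VERSUS EXPECTED RISK OF AVERAGED SGD UNDER DIRECTIONAL LABEL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent spectral analysis shows that least-squares SGD with a fixed stepsize, averaged over the last $M$ of $2M$ iterates, has expected risk of order $M^{-(q-1)/p}$ when the feature and label-noise covariances are $\mathrm{diag}(i^{-p})$ and $\mathrm{diag}(i^{-q})$, with $1<q<p$. We determine how far this rate can be improved for a single run. Under the same fourth-moment and stability conditions and finite noise variance, the realized risk is asymptotically a deterministic feedback term plus the squared norm of a sum of independent vectors. For fourth-moment constants $\psi\ge6$ and $\beta\le1/4$, the possible decay exponents in probability form exactly the interval $[\max\{(q-1)/p,\,1/2-1/p\},\,1-1/p]$. Gaussian covariates always give the fast endpoint. In the example originally used to realize the expected rate, a typical run is polynomially better than the mean, and the rescaled risk has a stable limit law when $q<p-1+1/p$. Finally, with the same covariate and stepsize conditions, finite variance can replace trace-class noise as a guarantee of consistency in probability if and only if the feature eigenvalues are $O(i^{-2})$.

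## 1 INTRODUCTION

The spectral theory of averaged stochastic gradient descent (SGD) is largely a theory of expected risk (Bach & Moulines, 2013; Dieuleveut & Bach, 2016; Jain et al., 2018; Zou et al., 2021). In least squares, the second moment of the error obeys a linear recursion, which makes matching upper and lower bounds possible. These bounds describe an individual run only if its risk is comparable to the mean.

Anonymous (2026) extends this theory to label noise whose covariance $\mathbf\Sigma=\mathbb E[\varepsilon^2\mathbf x\otimes\mathbf x]$ is trace class but is not bounded by any multiple of the feature covariance $\mathbf H$. The variance has two parts: label noise filtered by the averaging rule, and feedback created by the random sample Hessians. For eigenvalues $\lambda_i=i^{-p}$ and $\Sigma_{ii}=i^{-q}$ with $1<q<p$, the first part dominates and gives the new rate $M^{-(q-1)/p}$.

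As a statement about the mean, this rate is sharp. However, the regime is necessarily heavy-tailed. The fourth-moment condition on the covariates gives $\mathbf\Sigma\preceq(\psi\,\mathbb E\varepsilon^4)^{1/2}\mathbf H$, so $q<p$ forces $\mathbb E\varepsilon^4=\infty$. The mean may then be driven by samples that a run of length $2M$ almost never contains. This leads us to ask:

> *How much of the directional noise covariance is visible in the risk of a single run?*

The two parts of the variance behave differently. The feedback obeys a law of large numbers, so its expected size is also its typical size. The filtered label noise need not, and $\mathbf H$ and $\mathbf\Sigma$ do not determine its typical size.

We work in infinite dimension with a fixed stable stepsize, finite noise variance, and the fourth-moment comparisons of Section 2. Our contributions are the following.

- **A decomposition of the realized risk.** For trace-class noise, the feedback has asymptotically deterministic length and is asymptotically orthogonal to the filtered label noise (Theorem 3.1). This holds for every spectrum and allows misspecification.
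- **The exact range of typical rates.** For $1<q<p$, and comparison constants $\psi\ge6$, $\beta\le1/4$, the exponents in probability fill the interval $[\max\{(q-1)/p,1/2-1/p\},\,1-1/p]$ (Theorem 4.5). The exponent $(q-1)/p$ can therefore be improved for the whole class exactly when $q<p/2$.
- **Limit laws.** For Gaussian covariates with at least logarithmic effective dimension, trace-class noise affects the leading term only through a scalar factor (Theorem 4.4). For the example of Anonymous (2026), we find the typical exponent and a transition between concentration and a stable law (Proposition 4.6).
- **A threshold for dropping trace-class noise.** For $\psi\ge6$, finite variance guarantees consistency in probability if and only if $\lambda_i=O(i^{-2})$ (Corollary 4.3).

## 2 Preliminaries

### 2.1 Problem setting and assumptions

Let $\mathbf x$ take values in an infinite-dimensional separable Hilbert space, and let $y=\langle\mathbf x,\mathbf w^*\rangle+\varepsilon$ with $\mathbb E[\varepsilon\mathbf x]=0$. The noise may depend on $\mathbf x$. The covariance $\mathbf H=\mathbb E[\mathbf x\otimes\mathbf x]$ is trace class, with eigenbasis $(\mathbf u_i)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Write $z_i=\langle\mathbf x,\mathbf u_i\rangle/\sqrt{\lambda_i}$ and
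$$\mathcal M(\mathbf C)=\mathbb E[(\mathbf x\otimes\mathbf x)\mathbf C(\mathbf x\otimes\mathbf x)],\qquad \mathcal N(\mathbf C)=\mathcal M(\mathbf C)-\mathbf{HCH}.$$

**Assumption 2.1** (In force throughout). The variance $\sigma^2=\mathbb E\varepsilon^2$ is finite, and $\mathcal M(\mathbf C)\preceq\psi\operatorname{tr}(\mathbf{HC})\mathbf H$ for all trace-class $\mathbf C\succeq0$. The stepsize is *stable*, meaning that
$$0<\eta\lambda_1<1,\qquad m:=\psi\sum_i\frac{\eta\lambda_i}{2-\eta\lambda_i}<1.$$

**Assumption 2.2** (Used where stated). We have $0<\operatorname{tr}\mathbf\Sigma<\infty$. For some $\beta>0$, $\mathcal N(\mathbf C)\succeq\beta\operatorname{tr}(\mathbf{HC})\mathbf H$ for all trace-class $\mathbf C\succeq0$.

Together these are the conditions of Anonymous (2026), with finite variance made explicit. It is needed for the population loss to be finite. By Cauchy–Schwarz, the upper comparison is equivalent to $\mathbb E\langle\mathbf x,\mathbf v\rangle^4\le\psi\|\mathbf v\|_{\mathbf H}^4$ for all $\mathbf v$. Stability implies $\eta\operatorname{tr}\mathbf H<2$.

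### 2.2 SGD and the tail readout

With independent samples, the error $\mathbf e_t=\mathbf w_t-\mathbf w^*$ follows
$$\mathbf e_{t+1}=(\mathbf I-\eta\,\mathbf x_t\otimes\mathbf x_t)\mathbf e_t+\eta\varepsilon_t\mathbf x_t$$
from an arbitrary deterministic $\mathbf e_0$. A bar denotes the average over $M\le t<2M$. We study the random excess risk
$$\mathcal E_M:=\tfrac12\|\bar{\mathbf e}\|_{\mathbf H}^2 .$$
Limits are taken as $M\to\infty$ with the distribution, $\eta$, and $\mathbf e_0$ fixed. We write $X=O_P(Y)$ if $X/Y$ is bounded in probability, and $X=o_P(Y)$ if it tends to zero in probability.

For $0\le t<2M$, define diagonal operators $\mathbf B_t$ by
$$\mathbf B_t\mathbf u_i=\frac{k_{t,i}}{\sqrt{\lambda_i}}\mathbf u_i,\qquad k_{t,i}=\frac{(1-\eta\lambda_i)^{(M-1-t)_+}-(1-\eta\lambda_i)^{2M-1-t}}{M}.$$
Sums over $t$ run over this range unless stated otherwise. Summing a geometric series shows that
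$$\mathbf h_0=0,\quad \mathbf h_{t+1}=(\mathbf I-\eta\mathbf H)\mathbf h_t+\eta\boldsymbol\xi_t\quad\Longrightarrow\quad \mathbf H^{1/2}\bar{\mathbf h}=\sum_t\mathbf B_t\boldsymbol\xi_t. \tag{2.1}$$

Set
$$a_i=\min\{1,\eta M\lambda_i\},\qquad D_M=\sum_ia_i^2,\qquad \varrho_M=D_M/M .$$
The effective dimension $D_M$ tends to infinity, and $D_M\asymp M^{1/p}$ when $\lambda_i=i^{-p}$. With $\mathcal T_M=\{M,\dots,\lfloor3M/2\rfloor-1\}$,
$$0\le Mk_{t,i}\le a_i\ \text{ for all }t,\qquad Mk_{t,i}\ge1-e^{-\eta M\lambda_i/2}\ge a_i/3\ \text{ for }t\in\mathcal T_M. \tag{2.2}$$
In particular, $\mathbf B_t\mathbf H\mathbf B_t\preceq M^{-2}\mathbf I$. The readout functional $\mathcal F_M(\mathbf Q)=\frac12\sum_t\operatorname{tr}(\mathbf B_t\mathbf Q\mathbf B_t)$ satisfies $\mathcal F_M(\mathbf H)\asymp\varrho_M$.

### 2.3 Direct noise and feedback

Let $\mathbf v_t$ be the error process started at zero, and put $\mathbf C_t=\mathbb E[\mathbf v_t\otimes\mathbf v_t]$ and $r_t=\operatorname{tr}(\mathbf{HC}_t)$. By (2.1), $\mathbf H^{1/2}\bar{\mathbf v}=\mathbf Z_M+\mathbf W_M$, where
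$$\mathbf Z_M=\sum_t\varepsilon_t\mathbf B_t\mathbf x_t,\qquad \mathbf W_M=\sum_t\mathbf B_t(\mathbf H-\mathbf x_t\otimes\mathbf x_t)\mathbf v_t .$$
The direct noise $\mathbf Z_M$ is a sum of independent vectors. The feedback $\mathbf W_M$ depends on the whole trajectory.

## 3 A Decomposition of the Realized Risk

Let $\Phi_M=\frac12\mathbb E\|\mathbf W_M\|^2$. Proposition 3.1 of Anonymous (2026) states that
$$\tfrac12\mathbb E\|\bar{\mathbf v}\|_{\mathbf H}^2=\mathcal F_M(\mathbf\Sigma)+\Phi_M,\qquad \mathcal F_M(\mathbf\Sigma)=\tfrac12\mathbb E\|\mathbf Z_M\|^2.$$
Our first theorem is the counterpart of this identity for one run.

**Theorem 3.1** (The feedback is typical). *Under Assumptions 2.1 and 2.2,*
$$\frac{\mathcal E_M}{\frac12\|\mathbf Z_M\|^2+\Phi_M}\longrightarrow1\quad\text{in probability}.$$
*Moreover, $\Phi_M\asymp\eta\operatorname{tr}(\mathbf\Sigma)\varrho_M$ for large $M$, with constants depending only on $\psi,\beta,m$.*

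*Remark 3.2.* The feedback lower bound, previously known in expectation, thus holds with probability tending to one. The theorem does not follow from a variance calculation, because $\mathcal E_M$ can have infinite variance and $\mathbb E\|\mathbf Z_M\|^2$ can be polynomially larger than both terms of the denominator. The main step is to rule out cancellation between $\mathbf Z_M$ and $\mathbf W_M$, which are built from the same samples. We condition on all samples with large noise and show that the feedback remains spread over many directions.

## 4 Main Results

### 4.1 Risk without trace-class noise

We first bound the risk with no condition on $\mathbf\Sigma$.

**Theorem 4.1** (Upper bound from a scalar moment). *Suppose Assumption 2.1 holds and $\|\varepsilon\|_\ell=(\mathbb E|\varepsilon|^\ell)^{1/\ell}<\infty$ for some $\ell\in[2,4)$. For every $M$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
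$$\mathcal E_M\le C\left[\frac{\|\mathbf e_0\|^2}{\eta M\delta}+\|\varepsilon\|_\ell^2\,\frac{D_M+1}{M^2}\Big(\frac M\delta\Big)^{1/2+2/\ell}\right],$$
*where $C$ depends only on $\psi,m$. Moreover, $\mathcal E_M=o_P(D_MM^{2/\ell-3/2})$.*

For finite variance the scale is $D_M/\sqrt M$, compared with $D_M/M$ under bounded relative noise. The next theorem shows that this scale is sharp for every spectrum.

**Theorem 4.2** (Matching lower bound). *Fix $\mathbf H$, $\ell\in[2,4)$, $\psi\ge6$, and a stable $\eta$. Let $\vartheta_M>0$ tend to zero along an infinite set of horizons. There is a distribution with covariance $\mathbf H$ that satisfies Assumption 2.1, $\mathbb E[\varepsilon\mid\mathbf x]=0$, and $\|\varepsilon\|_\ell<\infty$, for which*
$$\frac{\mathcal E_M}{\vartheta_MD_MM^{2/\ell-3/2}}\longrightarrow\infty\quad\text{in probability}$$
*along a subsequence of those horizons. For $\vartheta_M=(\log M)^{-5}$, the distribution can be chosen so that this holds along all integers.*

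**Corollary 4.3** (Consistency threshold). *Fix $\mathbf H,\ell,\psi,\eta$ as in Theorem 4.2. The following are equivalent.*

1. *$\mathcal E_M\to0$ in probability for every distribution with covariance $\mathbf H$ that satisfies Assumption 2.1 and $\|\varepsilon\|_\ell<\infty$.*
2. *$\lambda_i=O(i^{-2\ell/(3\ell-4)})$.*

For $\ell=2$ the condition is $\lambda_i=O(i^{-2})$. If $\lambda_i=i^{-p}$ with $p<2$, finite-variance noise can make the risk grow polynomially, although the stepsize is stable and the model is well specified.

### 4.2 Gaussian covariates

For trace-class noise, $r_t$ increases to a limit $r_\infty\asymp\eta\operatorname{tr}\mathbf\Sigma$ (Lemma B.2).

**Theorem 4.4** (The noise profile disappears). *Suppose Assumptions 2.1 and 2.2 hold, $\mathbf x$ is centered Gaussian, and $\log M=O(D_M)$. Then*
$$\mathcal E_M/\mathcal F_M(\mathbf H)\longrightarrow\sigma^2+r_\infty\quad\text{in probability}.$$

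The direct noise contributes $\mathcal F_M(\mathbf\Sigma)$ to the mean but $\mathcal F_M(\sigma^2\mathbf H)$ to a typical run, however $\varepsilon$ depends on $\mathbf x$.

### 4.3 Power-law spectra

Let $\lambda_i=i^{-p}$ and $1<q<p$. Fix $\psi\ge6$, $0<\beta\le1/4$, and a stable $\eta$. Let $\mathcal P_{p,q}$ be the set of distributions that satisfy Assumptions 2.1 and 2.2 and have $\mathbf\Sigma=\mathrm{diag}(i^{-q})$.

For each of them, Anonymous (2026, Eq. (4.6)) gives $\mathbb E\|\bar{\mathbf v}\|_{\mathbf H}^2\asymp M^{-(q-1)/p}$. The initialization contributes $O(1/M)$ by Lemma B.1, so $\mathbb E\mathcal E_M$ has the same order. We say that a distribution has *typical exponent* $\gamma$ if $\log\mathcal E_M/\log M\to-\gamma$ in probability.

**Theorem 4.5** (Exact range of typical exponents). *Put*
$$\gamma_-=\max\Big\{\frac{q-1}p,\ \frac12-\frac1p\Big\},\qquad \gamma_+=1-\frac1p .$$

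1. *Every distribution in $\mathcal P_{p,q}$ satisfies $\mathcal E_M=O_P(M^{-\gamma_-})$ and $\Pr(\mathcal E_M\ge cM^{-\gamma_+})\to1$ for some $c>0$.*
2. *Every $\gamma\in[\gamma_-,\gamma_+]$ is the typical exponent of a distribution in $\mathcal P_{p,q}$ with $\mathbb E[\varepsilon\mid\mathbf x]=0$.*
3. *The class contains distributions with centered Gaussian covariates, and all of these have typical exponent $\gamma_+$.*

For example, when $p=8$ and $q=2$, the expected risk always has exponent $1/8$. The typical exponent can be any number in $[3/8,7/8]$ and no other.

We finally locate the example of Anonymous (2026, Appendix G.1) in this interval. Let $\kappa=(4\sum_ii^{-2p})^{-1}$. With probability $\kappa i^{-2p}$, that distribution draws *atom $i$*: $\mathbf x=\pm\mathbf u_i$ and $\varepsilon=\pm(i^{2p-q}/\kappa)^{1/2}$, with independent signs. Otherwise $\mathbf x$ is Gaussian and $\varepsilon=0$. It is shown there to have the required covariances, finite variance, and comparison constants $17/4$ and $3/4$.

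**Proposition 4.6** (A stable limit for the risk). *Let $\gamma_0=(p+q-2)/(2p-1)$. This example has typical exponent $\min\{\gamma_0,\gamma_+\}$, which exceeds $(q-1)/p$ for all $1<q<p$.*

- *If $q<p-1+1/p$, then $M^{\gamma_0}\mathcal E_M$ converges in distribution to a positive stable law of index $(2p-1)/(3p-q)$.*
- *If $q>p-1+1/p$, then $\mathcal E_M/\Phi_M\to1$ in probability.*

At $p=2$, the value used in that paper's power-law experiment, the typical exponent is $\min\{q/3,1/2\}$, while the mean has exponent $(q-1)/2$.

## 5 Conclusion

Under finite variance, trace-class noise, and the two fourth-moment comparisons, the feedback term of tail-averaged SGD describes a typical run. The direct-noise term can overstate the risk of that run by a power of the horizon. In the power-law model, the typical exponent is at least $1/2-1/p$ whatever the noise profile, and the feedback caps it at $1-1/p$. The first bound also identifies $i^{-2}$ as the slowest eigenvalue decay for which finite variance alone ensures consistency.

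## A Related Work

**Expected risk of averaged SGD.** The closest work is Anonymous (2026). We take from it the model, the split into direct noise and feedback, the renewal argument in Lemma B.1, and the conditional-variance argument in Lemma D.1. Effective-dimension bounds under bounded relative noise are due to Dieuleveut & Bach (2016) and Zou et al. (2021). Zhao et al. (2026) sharpen the treatment of burn-in. These results concern the mean.

**SGD with heavy-tailed noise.** In finite dimension, Lou et al. (2022) prove tail bounds under polynomial moments. Wang et al. (2021) and Blanchet et al. (2026) obtain stable limits for averaged iterates when the gradient noise has infinite variance. Suvorikova et al. (2026) compare clipped and unclipped averaging. The stable law in Proposition 4.6 has a different origin. There the gradient noise has finite variance, and the heavy tail appears because longer runs resolve smaller eigenvalues.

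**Concentration and moments in high dimension.** Paquette et al. (2021) derive deterministic limits for the SGD loss when dimension and sample size grow together. Kuchibhotla & Patra (2022) study how heteroscedastic heavy tails affect least-squares estimators. Cherapanamjeri et al. (2022) study mean estimation under directional moments of order below two. In our setting, Hölder's inequality gives $\varepsilon\mathbf x$ such moments of order $4/3$. We know of no earlier counterpart of Theorem 3.1, Corollary 4.3, or Theorem 4.5.

**Techniques.** Truncation at level $M^{1/\ell}$ is the classical Marcinkiewicz–Zygmund device, and approximation by finitely dependent sequences is standard. Splitting a squared norm into diagonal terms and a martingale is familiar from high-dimensional testing (Bai & Saranadasa, 1996).

## B Second-Moment Estimates

**Lemma B.1.** *Let $\mathbf h_{t+1}=(\mathbf I-\eta\mathbf x_t\otimes\mathbf x_t)\mathbf h_t+\eta\boldsymbol\zeta_t$ and $\rho_t=\mathbb E\|\mathbf h_t\|_{\mathbf H}^2$.*

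*(a) If $\boldsymbol\zeta_t=0$ and $\mathbf h_0$ is deterministic, then $\sum_{t\ge0}\rho_t\le\|\mathbf h_0\|^2/(\eta(1-m))$.*

*(b) If $\mathbf h_0=0$ and $\boldsymbol\zeta_t$ is a fixed centered function of sample $t$ with trace-class covariance $\mathbf Q$, then*
$$\rho_t\le\frac{\eta\operatorname{tr}\mathbf Q}{1-m},\qquad \tfrac12\mathbb E\|\bar{\mathbf h}\|_{\mathbf H}^2\le\mathcal F_M(\mathbf Q)+\frac{\psi\eta\operatorname{tr}\mathbf Q}{1-m}\mathcal F_M(\mathbf H).$$

*(c) If $\mathbf h_0=0$ and $\boldsymbol\zeta_t=\mathbf c$ is deterministic, then $\rho_t\le\|\mathbf H^{-1/2}\mathbf c\|^2/(1-m)$.*

*Proof.* Write
$$\mathbf h_{t+1}=(\mathbf I-\eta\mathbf H)\mathbf h_t+\eta\boldsymbol\zeta_t+\eta(\mathbf H-\mathbf x_t\otimes\mathbf x_t)\mathbf h_t.$$
The vectors $(\mathbf H-\mathbf x_t\otimes\mathbf x_t)\mathbf h_t$ are martingale differences with covariance at most $\psi\rho_t\mathbf H$. In (b) they are uncorrelated with $\boldsymbol\zeta_t$, since $\mathbb E\mathbf h_t=0$. Hence
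$$\rho_t\le d_t+\psi\eta^2\sum_{s<t}\rho_s\sum_i\lambda_i^2(1-\eta\lambda_i)^{2(t-1-s)},$$
where $d_t$ is the value of $\rho_t$ when $\mathbf x_t\otimes\mathbf x_t$ is replaced by $\mathbf H$. The kernel has total mass $m$. In the three cases, respectively,
$$\sum_{t\ge0}d_t\le\|\mathbf h_0\|^2/\eta,\qquad d_t\le\eta\operatorname{tr}\mathbf Q,\qquad d_t\le\|\mathbf H^{-1/2}\mathbf c\|^2 .$$
Summation proves (a), and induction proves the other bounds on $\rho_t$. The readout bound in (b) follows from (2.1). □

By (a) and convexity,
$$\mathbb E\|\bar{\mathbf e}-\bar{\mathbf v}\|_{\mathbf H}^2\le\frac{\|\mathbf e_0\|^2}{\eta(1-m)M}=o(\varrho_M). \tag{B.1}$$

**Lemma B.2.** *Suppose $\operatorname{tr}\mathbf\Sigma<\infty$. Let $\mathbf v_t^J$ be the error at time $t$ of the recursion restarted from zero at time $(t-J)_+$. Then $r_t\uparrow r_\infty$, and*
$$\tfrac12\eta\operatorname{tr}\mathbf\Sigma\le r_\infty\le\frac{\eta\operatorname{tr}\mathbf\Sigma}{1-m},\qquad \sup_t\mathbb E\|\mathbf v_t-\mathbf v_t^J\|_{\mathbf H}^2\le r_\infty-r_J.$$

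*Proof.* For $t\ge J$, we have $\mathbf v_t=\mathbf v_t^J+\mathbf\Pi\mathbf v_{t-J}$, where $\mathbf\Pi$ is the product of the last $J$ update operators. The centered vector $\mathbf v_{t-J}$ is independent of $(\mathbf v_t^J,\mathbf\Pi)$. Therefore $r_t=r_J+\mathbb E\|\mathbf v_t-\mathbf v_t^J\|_{\mathbf H}^2$. This gives monotonicity and the last claim.

The upper bound on $r_\infty$ is Lemma B.1(b). Dropping the feedback gives $r_t\ge d_t$, and $d_t\to\eta\sum_i\Sigma_{ii}/(2-\eta\lambda_i)$. □

## C Proof of Theorem 3.1

We omit the subscript $M$ on $\mathbf Z,\mathbf W,\varrho$. Let $\mathscr F_t$ be generated by the samples before time $t$, and let $\mathbb E_t$ be the corresponding conditional expectation. For scalars $f=(f_t)_{t\ge0}$ with $f_t$ measurable in $\mathscr F_{t+1}$, put
$$\mathbf U(f)=\sum_t\mathbf B_t\big(f_t\mathbf x_t-\mathbb E_t[f_t\mathbf x_t]\big),\qquad [f]^2=\sup_t\mathbb E\big[(\mathbb E_tf_t^4)^{1/2}\big].$$
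Then $\mathbf Z=\mathbf U(\varepsilon)$ and $\mathbf W=\mathbf U(f^*)$, where $f_t^*=-\langle\mathbf x_t,\mathbf v_t\rangle$. Orthogonality of martingale differences, Cauchy–Schwarz, and (2.2) give
$$\mathbb E\|\mathbf U(f)\|^2\le\sum_{t,i}k_{t,i}^2\,\mathbb E[f_t^2z_{t,i}^2]\le2\sqrt\psi\,[f]^2\varrho. \tag{C.1}$$
Call $f$ *local* if, for constants $J,L$ independent of $M$, each $f_t$ is bounded by $L$ and depends only on samples $(t-J)_+,\dots,t$.

**Step 1: local sequences concentrate.** Let $f$ be local, and let $\mathbf Y_t$ be the summands of $\mathbf U(f)$. Then
$$\|\mathbf U(f)\|^2=\sum_t\|\mathbf Y_t\|^2+2\sum_t\Big\langle\sum_{s<t}\mathbf Y_s,\mathbf Y_t\Big\rangle .$$
The terms of the first sum are $J$-dependent, and $\mathbb E\|\mathbf Y_t\|^4\le16L^4\psi D_M^2/M^4$. That sum therefore has variance $O(\varrho^2/M)$.

The second sum is a martingale. The conditional covariance of $\mathbf Y_t$ is at most $L^2M^{-2}\mathbf I$, and $\mathbb E\|\sum_{s<t}\mathbf Y_s\|^2\le2L^2\varrho$. Its second moment is thus $O(\varrho/M)=O(\varrho^2/D_M)$.

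Since $D_M\to\infty$, polarization gives, for local $f,f'$,
$$\langle\mathbf U(f),\mathbf U(f')\rangle=\mathbb E\langle\mathbf U(f),\mathbf U(f')\rangle+o_P(\varrho). \tag{C.2}$$

**Step 2: local approximation of the feedback.** We claim that for every $\delta>0$ there is a local $f$ with
$$[f-f^*]\le\delta,\qquad \mathbb E[f_t\mid\mathbf x_t,\varepsilon_t]=0. \tag{C.3}$$

Let $\tilde f_t=-\langle\mathbf x_t,\mathbf v_t^J\rangle$. Lemma B.2 gives $[\tilde f-f^*]^2\le\sqrt\psi\,(r_\infty-r_J)$, so we can choose $J$ with $[\tilde f-f^*]\le\delta/3$.

Next let $\hat f_t=\tilde f_t\mathbf 1\{|\tilde f_t|\le L/2\}$. The pairs $(\mathbf x_t,\mathbf v_t^J)$ have at most $J+1$ distinct laws. Dominated convergence therefore gives $[\hat f-\tilde f]\le\delta/3$ for large $L$.

Finally set $f_t=\hat f_t-\mathbb E[\hat f_t\mid\mathbf x_t,\varepsilon_t]$. Since $\mathbb E\mathbf v_t^J=0$, the subtracted term equals $\mathbb E[\hat f_t-\tilde f_t\mid\mathbf x_t,\varepsilon_t]$. By Minkowski's integral inequality, its $L^4$ norm is at most $[\hat f-\tilde f]$. This proves (C.3).

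**Step 3: orthogonality to the direct noise.** For this $f$, we show that
$$\langle\mathbf Z,\mathbf U(f)\rangle=o_P(\|\mathbf Z\|^2+\varrho). \tag{C.4}$$
Fix $u$ with $\pi:=\Pr(|\varepsilon|>u)\le1/2$, and let $I_t=\mathbf 1\{|\varepsilon_t|>u\}$. Split $\mathbf Z=\mathbf Z'+\mathbf Z''$, where $\mathbf Z'=\mathbf U(\varepsilon(1-I))$ and $\mathbf Z''=\mathbf U(\varepsilon I)$.

The summand $\mathbf Y_t'$ of $\mathbf Z'$ is a centered function of sample $t$. By (C.3),
$$\mathbb E\langle\mathbf Z',\mathbf U(f)\rangle=\sum_t\mathbb E\big[f_t\langle\mathbf Y_t',\mathbf B_t\mathbf x_t\rangle\big]=0.$$
Thus (C.2) gives $\langle\mathbf Z',\mathbf U(f)\rangle=o_P(\varrho)$. Also, (C.1) gives $\mathbb E\|\mathbf Z'\|^2\le2\sqrt\psi\,u\sigma\varrho$.

To handle $\mathbf Z''$, put $\mathbf c_t=\mathbb E_t[(1-I_t)f_t\mathbf x_t]/(1-\pi)$ and $\mathbf d_t=f_t\mathbf x_t-\mathbf c_t$. Since $\mathbb E_t[(1-I_t)\mathbf d_t]=0$, we have $\mathbf U(f)=\mathbf U_1+\mathbf U_2$, where
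$$\mathbf U_1=\sum_t(1-I_t)\mathbf B_t\mathbf d_t,\qquad \mathbf U_2=\sum_t\mathbf B_t\big(I_t\mathbf d_t-\mathbb E_t[I_t\mathbf d_t]\big).$$
Cauchy–Schwarz gives $c_{t,i}^2\le2L^2\lambda_i$, and then $\mathbb E[I_td_{t,i}^2]\le6L^2\lambda_i\sqrt{\psi\pi}$. Hence
$$\mathbb E\|\mathbf U_2\|^2\le12L^2\sqrt{\psi\pi}\,\varrho .$$

Let $\mathscr G$ be generated by all the variables $(I_t,I_t\mathbf x_t,I_t\varepsilon_t)$, $t\ge0$. The direction $\mathbf n=\mathbf Z''/\|\mathbf Z''\|$, taken to be zero if $\mathbf Z''=0$, is $\mathscr G$-measurable. Given $\mathscr G$, the samples with $I_t=0$ are independent and have the law conditioned on $|\varepsilon|\le u$. The summands of $\mathbf U_1$ are therefore martingale differences for the enlarged filtration $\mathscr F_t\vee\mathscr G$. Their conditional covariances are at most $2L^2M^{-2}\mathbf I$, so
$$\mathbb E\langle\mathbf n,\mathbf U_1\rangle^2\le4L^2/M=o(\varrho).$$

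Using $\|\mathbf Z''\|\le\|\mathbf Z\|+\|\mathbf Z'\|$, we get
$$\frac{|\langle\mathbf Z'',\mathbf U(f)\rangle|}{\|\mathbf Z\|^2+\varrho}\le\Big(\frac12+\frac{\|\mathbf Z'\|}{\sqrt\varrho}\Big)\frac{|\langle\mathbf n,\mathbf U_1\rangle|+\|\mathbf U_2\|}{\sqrt\varrho}.$$
By Cauchy–Schwarz, the limit superior of the expectation of the right side is at most
$$C_\psi L\big[\pi^{1/4}+\sigma^{1/2}(u^2\pi)^{1/4}\big].$$
Finite variance implies $u^2\pi\to0$ as $u\to\infty$. This proves (C.4).

**Step 4: removing the approximation.** By (C.1), $\mathbb E\|\mathbf W\|^2=O(\varrho)$ and $\mathbb E\|\mathbf W-\mathbf U(f)\|^2\le2\sqrt\psi\,\delta^2\varrho$. For $\delta\le1$, it follows that
$$\mathbb E\big|\|\mathbf W\|^2-\|\mathbf U(f)\|^2\big|=O(\delta\varrho),\qquad \mathbb E\frac{|\langle\mathbf Z,\mathbf W-\mathbf U(f)\rangle|}{\|\mathbf Z\|^2+\varrho}=O(\delta),$$
uniformly in $M$ and $\delta$. Apply (C.2) and (C.4), and then let $\delta\to0$. This yields
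$$\|\mathbf Z+\mathbf W\|^2=\|\mathbf Z\|^2+2\Phi_M+o_P(\|\mathbf Z\|^2+\varrho).$$
By (B.1), the same expansion holds for $2\mathcal E_M$.

Finally,
$$\Phi_M=\frac12\sum_{t,i}k_{t,i}^2\frac{\mathcal N(\mathbf C_t)_{ii}}{\lambda_i},\qquad \beta r_t\le\frac{\mathcal N(\mathbf C_t)_{ii}}{\lambda_i}\le\psi r_t . \tag{C.5}$$
Lemma B.2 and (2.2) give $\Phi_M\asymp\eta\operatorname{tr}(\mathbf\Sigma)\varrho$ for large $M$, which completes the proof. □

## D Proofs without Trace-Class Noise

### D.1 Proof of Theorem 4.1

Let $\varepsilon'=\varepsilon\mathbf 1\{|\varepsilon|\le u\}$ and $\varepsilon''=\varepsilon-\varepsilon'$. Let $\mathcal E_M'$ be the risk obtained by using $\varepsilon_t'$ in the error recursion. Then
$$\Pr(\mathcal E_M'\ne\mathcal E_M)\le2M\Pr(|\varepsilon|>u).$$

The input $\varepsilon'\mathbf x$ has mean $\mathbf c=-\mathbb E[\varepsilon''\mathbf x]$ and some covariance $\mathbf Q$. Hölder's inequality gives
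$$\|\mathbf H^{-1/2}\mathbf c\|^2\le\sqrt\psi\,\|\varepsilon''\|_{4/3}^2,\qquad \mathbf Q\preceq\sqrt\psi\,\|\varepsilon'\|_4^2\,\mathbf H .$$
By linearity, the truncated process is the sum of three processes of the types in Lemma B.1. Since $\eta\operatorname{tr}\mathbf H<2$,
$$\mathbb E\mathcal E_M'\le C\Big[\frac{\|\mathbf e_0\|^2}{\eta M}+\|\varepsilon'\|_4^2\,\varrho_M+\|\varepsilon''\|_{4/3}^2\Big]. \tag{D.1}$$

We may assume that $\varepsilon$ is not identically zero and rescale so that $\|\varepsilon\|_\ell=1$. Then
$$\|\varepsilon'\|_4^2\le u^{2-\ell/2},\qquad \|\varepsilon''\|_{4/3}^2\le u^{2-3\ell/2},\qquad \Pr(|\varepsilon|>u)\le u^{-\ell}.$$
Taking $u=(4M/\delta)^{1/\ell}$ and applying Markov's inequality at level $\delta/2$ proves the first claim.

For a fixed distribution, dominated convergence improves each of the three displayed bounds by a factor $o(1)$ as $u\to\infty$. Taking $u=M^{1/\ell}$ proves the second claim. □

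### D.2 Two tools for the constructions

**Lemma D.1.** *Let $(g_i)$ be independent standard Gaussians. Let $(S_i)$ be independent of $(g_i)$, with $S_i\ge1/2$, $\mathbb ES_i=1$, and $\mathbb ES_i^2\le2$. Then $\mathbf x=\sum_i\sqrt{\lambda_iS_i}\,g_i\mathbf u_i$ has covariance $\mathbf H$ and satisfies both comparisons with $\psi=6$ and $\beta=1/4$.*

*Proof.* Minkowski's inequality gives
$$\mathbb E\langle\mathbf x,\mathbf v\rangle^4=3\,\mathbb E\Big(\sum_iS_i\lambda_iv_i^2\Big)^2\le6\|\mathbf v\|_{\mathbf H}^4.$$
Let $\mathbf G=\mathrm{diag}(S_i\lambda_i)\succeq\mathbf H/2$. Keeping only the variance of $\mathbf x\otimes\mathbf x$ conditional on $(S_i)$ gives
$$\mathcal N(\mathbf C)\succeq\mathbb E[\mathbf{GCG}+\operatorname{tr}(\mathbf{GC})\mathbf G]\succeq\tfrac14\operatorname{tr}(\mathbf{HC})\mathbf H.\qquad□$$

Below, $\chi$ is a standard Gaussian independent of the other variables in its sample. If $\chi$ is independent of a pair of vectors $(\mathbf Y,\mathbf Y')$, projection onto $\mathbf Y$ shows that
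$$\Pr\big(\|\chi\mathbf Y+\mathbf Y'\|<\delta\|\mathbf Y\|\big)\le\delta. \tag{D.2}$$

### D.3 Proof of Theorem 4.2

**Construction.** Take disjoint events $A_j$, independent of $(g_i)$, with probabilities $\pi_j$. Take $s_j>0$ with $\sum_j\pi_js_j^2\le1/4$, and set
$$R=\sum_js_j\mathbf 1_{A_j},\qquad S_i=S=1-\mathbb ER+R,\qquad \varepsilon=R^{2/\ell}\chi .$$
Since $\mathbb ER\le1/2$, Lemma D.1 applies and $S\ge R$. Also $\mathbb E|\varepsilon|^\ell<\infty$ and $\mathbb E[\varepsilon\mid\mathbf x]=0$.

**Effect of one large sample.** We claim that if $M\to\infty$ and $j=j(M)$ satisfies $M\pi_j\to\infty$, then
$$s_j^{1+4/\ell}D_M/M^2=O_P(\mathcal E_M). \tag{D.3}$$

With probability tending to one, some sample in $\mathcal T_M$ belongs to $A_j$. Condition on the first such time $\tau$. Its Gaussian coordinates and all later samples keep their original laws. The sum $\sum_ia_i^2g_i^2$ has mean $D_M$ and variance at most $2D_M$. Hence (2.2) gives
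$$\|\mathbf B_\tau\mathbf x_\tau\|^2\ge\frac{S_\tau D_M}{18M^2}$$
with probability tending to one. Here $S_\tau\ge s_j$ is the scale of sample $\tau$. Moreover, $\|\mathbf x_\tau\|^2=O_P(S_\tau)$.

Let $\mathbf h_t=0$ for $t\le\tau$ and $\mathbf h_{\tau+1}=\eta\mathbf x_\tau$, and continue the recursion without label noise. By (2.1),
$$\mathbf Y:=\mathbf H^{1/2}\bar{\mathbf h}=\mathbf B_\tau\mathbf x_\tau+\sum_{t>\tau}\mathbf B_t(\mathbf H-\mathbf x_t\otimes\mathbf x_t)\mathbf h_t .$$
Project the last sum onto the direction of $\mathbf B_\tau\mathbf x_\tau$. By Lemma B.1(a), the second moment of this projection given $\mathbf x_\tau$ is at most
$$\frac{\psi\eta\|\mathbf x_\tau\|^2}{(1-m)M^2}=O_P(S_\tau/M^2).$$
Since $D_M\to\infty$, we get $\|\mathbf Y\|^2\ge s_jD_M/(20M^2)$ with probability tending to one.

By linearity, $\mathbf H^{1/2}\bar{\mathbf e}=\chi_\tau s_j^{2/\ell}\mathbf Y+\mathbf Y'$, where $\chi_\tau$ is independent of $(\mathbf Y,\mathbf Y')$. Now (D.2) proves (D.3).

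**Choice of parameters.** From the given set, choose increasing horizons $M_j\ge4^j$ with $\vartheta_{M_j}\le8^{-j}$. Put $\pi_j=j/M_j$ and $s_j^2=M_j/(4j2^j)$. These satisfy $\sum_j\pi_j<1$ and $\sum_j\pi_js_j^2=1/4$. Since $1/2+2/\ell\le3/2$,
$$s_j^{1+4/\ell}\ge M_j^{1/2+2/\ell}(4j2^j)^{-3/2}.$$
The first assertion follows from (D.3) and $8^j(4j2^j)^{-3/2}\to\infty$.

For the second assertion, put $\pi_j=j2^{-j}/4$ and $s_j^2=2^j/(2j^3)$, and use $j=\lfloor\log_2M\rfloor$. Then $M\pi_j\to\infty$ and $s_j^{1+4/\ell}\gtrsim M^{1/2+2/\ell}(\log M)^{-9/2}$. □

### D.4 Proof of Corollary 4.3

Let $p_\ell=2\ell/(3\ell-4)$, so that $1/p_\ell=3/2-2/\ell$. If $\lambda_i=O(i^{-p_\ell})$, then $D_M=O(M^{1/p_\ell})$, and Theorem 4.1 gives $\mathcal E_M=o_P(1)$.

Otherwise $i^{p_\ell}\lambda_i\to\infty$ along a subsequence. At the horizons $M=\lceil1/(\eta\lambda_i)\rceil$ we have $D_M\ge i$, so $\vartheta_M:=M^{1/p_\ell}/D_M\to0$. Theorem 4.2 gives a distribution whose risk diverges in probability along a subsequence. □

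## E Gaussian Covariates

**Lemma E.1.** *Suppose $\log M=O(D_M)$. Suppose each sample includes a standard Gaussian sequence $(g_i)$ and a square-integrable scalar $\xi$, with $|z_i|\le|g_i|$ for all $i$ whenever $\xi\ne0$. Then, for every $K>0$,*
$$\limsup_M\Pr\big(\|\mathbf U(\xi)\|^2>K\varrho_M\big)\le C\,\mathbb E\xi^2/K,$$
*where $C$ does not depend on $\xi$ or $K$.*

*Proof.* Let $G=\sum_ia_i^2g_i^2$ and $A=\{G>2D_M+12\log M\}$. Since
$$\mathbb Ee^{G/4}=\prod_i(1-a_i^2/2)^{-1/2}\le e^{D_M/2},$$
we have $\Pr(A)\le M^{-3}$. With probability tending to one, no sample lies in $A$, and then
$$\mathbf U(\xi)=\mathbf U(\xi\mathbf 1_{A^c})-\sum_t\mathbf B_t\mathbb E[\xi\mathbf 1_A\mathbf x].$$
By (2.2), the first term has second moment at most $2M^{-1}(2D_M+12\log M)\mathbb E\xi^2$. By Hölder's inequality, the second has norm at most $2\psi^{1/4}\|\xi\|_2M^{-3/4}=o(\sqrt{\varrho_M})$. Markov's inequality completes the proof. □

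*Proof of Theorem 4.4.* Split $\varepsilon=\varepsilon'+\varepsilon''$ at a fixed level $u$, as in Appendix D.1. By (C.2),
$$\|\mathbf U(\varepsilon')\|^2=\sum_{t,i}k_{t,i}^2\operatorname{Var}(\varepsilon'z_i)+o_P(\varrho_M).$$
The systems $(z_i)$ and $((z_i^2-1)/\sqrt2)$ are orthonormal. Bessel's inequality therefore gives $\operatorname{Var}(\varepsilon'z_i)\to\mathbb E(\varepsilon')^2$ as $i\to\infty$. Each coordinate has weight $\sum_tk_{t,i}^2\le2/M=o(\varrho_M)$, so
$$\tfrac12\|\mathbf U(\varepsilon')\|^2/\mathcal F_M(\mathbf H)\to\mathbb E(\varepsilon')^2\quad\text{in probability}.$$
Apply Lemma E.1 to $\varepsilon''$ and let $u\to\infty$. This gives $\frac12\|\mathbf Z_M\|^2/\mathcal F_M(\mathbf H)\to\sigma^2$ in probability.

For Gaussian covariates, $\mathcal N(\mathbf C_t)_{ii}/\lambda_i=r_t+\lambda_i(\mathbf C_t)_{ii}$. The second term contributes at most $r_\infty/M$ to (C.5). For the first, $r_t\to r_\infty$ and each time has weight $\sum_ik_{t,i}^2\le\varrho_M/M$. Hence $\Phi_M/\mathcal F_M(\mathbf H)\to r_\infty$, and Theorem 3.1 gives the result. □

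## F Power-Law Exponents

### F.1 Proof of Theorem 4.5

**Part 1.** Markov's inequality gives $\mathcal E_M=O_P(M^{-(q-1)/p})$. Theorem 4.1 with $\ell=2$ gives $\mathcal E_M=o_P(M^{1/p-1/2})$. The lower bound follows from Theorem 3.1, since $\varrho_M\asymp M^{-\gamma_+}$.

**Part 2.** We use two noise components. The first sets the typical rate. The second occurs only in the far Gaussian tails and completes the prescribed covariance.

Let $\theta=\gamma_+-\gamma$, so that $0\le\theta\le\min\{1/2,1-q/p\}$. Take disjoint events $A_j$, $j\ge1$, independent of $(g_i)$, with probabilities $\pi_j=j2^{-pj}/4$. These sum to at most $1/2$, and we call the remaining event $A_0$. For $i$ in the block $\mathcal I_j=\{2^{j-1},\dots,2^j-1\}$, set
$$S_i=1-\sqrt{\pi_j}+\mathbf 1_{A_j}/\sqrt{\pi_j}.$$
Since $\pi_j\le1/8$, Lemma D.1 applies.

*First component.* With $c_0=1/(4+2^{p+1})$, put
$$\varepsilon^{(1)}=\chi\sum_{j\ge1}b_j\mathbf 1_{A_j},\qquad b_j^2=c_0\,j^{-2}2^{p\theta j}/\sqrt{\pi_j}.$$
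Because $\theta\le1/2$, its variance is at most $\frac{c_0}2\sum_jj^{-3/2}\le2c_0$. For $i\in\mathcal I_j$,
$$\mathbb E[(\varepsilon^{(1)})^2z_i^2]\le2c_0+c_02^{p\theta j}\le\tfrac12i^{p\theta}\le\tfrac12i^{p-q}. \tag{F.1}$$

*Second component.* For thresholds $y_l\ge0$, put
$$\varepsilon^{(2)}=\chi\mathbf 1_{A_0}\sqrt h,\qquad h=\sum_{l\ge1}2^{-l-1}\frac{\mathbf 1\{|g_l|\ge y_l\}}{\Pr(|g_l|\ge y_l)} .$$
Then $\mathbb Eh=1/2$, and for $i\in\mathcal I_j$,
$$\mathbb E[(\varepsilon^{(2)})^2z_i^2]=\Pr(A_0)(1-\sqrt{\pi_j})\Big\{\tfrac12+2^{-i-1}\big(\mathbb E[g_i^2\mid|g_i|\ge y_i]-1\big)\Big\}.$$
This is a continuous function of $y_i$ alone. It is at most $1/2$ at zero and is unbounded. By (F.1), we can choose each $y_i$ so that $\varepsilon=\varepsilon^{(1)}+\varepsilon^{(2)}$ has $\mathbb E[\varepsilon^2z_i^2]=i^{p-q}$. The off-diagonal entries of $\mathbf\Sigma$ vanish by sign symmetry. The distribution therefore belongs to $\mathcal P_{p,q}$, and $\mathbb E[\varepsilon\mid\mathbf x]=0$.

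*Upper bound.* By (F.1) and (2.2),
$$\mathbb E\|\mathbf U(\varepsilon^{(1)})\|^2\le\frac1M\sum_ia_i^2i^{p\theta}=O(M^{\theta+1/p-1})=O(M^{-\gamma}).$$
On $A_0$ every $S_i\le1$, so Lemma E.1 gives $\|\mathbf U(\varepsilon^{(2)})\|^2=O_P(M^{-\gamma_+})$. Hence $\|\mathbf Z_M\|^2=O_P(M^{-\gamma})$.

*Lower bound.* Choose $j$ with $2^{pj}\le\eta M<2^{p(j+1)}$. Then $a_i=1$ on $\mathcal I_j$ and $M\pi_j\to\infty$. With probability tending to one, there is a first time $\tau\in\mathcal T_M$ whose sample lies in $A_j$, and
$$b_j^2\|\mathbf B_\tau\mathbf x_\tau\|^2\ge\frac{b_j^2}{9M^2\sqrt{\pi_j}}\sum_{i\in\mathcal I_j}g_{\tau,i}^2\gtrsim\frac{2^{p(1+\theta)j}\,2^j}{j^3M^2}\asymp\frac{M^{-\gamma}}{(\log M)^3}.$$
Apply (D.2) to $\chi_\tau$ with $\delta=1/\log M$. This gives $\|\mathbf Z_M\|^2\gtrsim M^{-\gamma}(\log M)^{-5}$ with probability tending to one. By Theorem 3.1, the typical exponent is $\gamma$.

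**Part 3.** Repeat the construction with $S_i=1$, $\Pr(A_0)=1$, and $\varepsilon^{(1)}=0$. This gives a member of $\mathcal P_{p,q}$ with Gaussian covariates. Theorem 4.4 gives the exponent $\gamma_+$ for every such member. □

### F.2 Proof of Proposition 4.6

Let $X_t=i^{3p-q}/\kappa$ if sample $t$ is atom $i$, and $X_t=0$ if it is Gaussian. Atom $i$ at time $t$ adds $\pm k_{t,i}\sqrt{X_t}\,\mathbf u_i$ to $\mathbf Z_M$.

We have $\Pr(X_t>x)\sim cx^{-\alpha}$, where $c>0$ and $\alpha=(2p-1)/(3p-q)\in(0,1)$. A sum of $M$ independent nonnegative variables with this common tail, divided by $M^{1/\alpha}$, converges in distribution to a strictly positive $\alpha$-stable variable (Feller, 1971, XIII.6). We show that
$$M^2\|\mathbf Z_M\|^2=\sum_{t=M}^{2M-1}X_t+o_P(M^{1/\alpha}). \tag{F.2}$$

Put $n=M^{1/(2p-1)}$, so that $M^{1/\alpha}=n^{3p-q}$. Fix $\delta\in(0,1)$ and split both sides by coordinate.

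- **Indices $i\le\delta n$.** Their expected contribution to either side is at most $2M\sum_{i\le\delta n}i^{p-q}=O(\delta^{p+1-q}M^{1/\alpha})$.
- **Indices $i>n/\delta$.** The probability that any such atom occurs is $O(\delta^{2p-1})$.
- **The remaining indices.** Each sample is such an atom with probability $O_\delta(1/M)$. Their number is therefore $O_P(1)$, and each has $X_t=O_\delta(M^{1/\alpha})$. The probability that an index is repeated is at most $\sum_{i>\delta n}(2M\kappa i^{-2p})^2=O_\delta(1/n)$.

For the last group, choose $h_M$ with $n^p\ll h_M\ll M$, which is possible because $p>1$. With probability tending to one, none of these atoms occurs within $h_M$ of time $M$ or $2M$. At all other times, $Mk_{t,i}=\mathbf 1\{t\ge M\}+o(1)$ uniformly over $i\le n/\delta$. The contributions of this group to the two sides thus differ by $o_P(M^{1/\alpha})$. Letting $\delta\to0$ proves (F.2).

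Since $2-1/\alpha=\gamma_0$, the variable $M^{\gamma_0}\|\mathbf Z_M\|^2$ has a positive stable limit. Theorem 3.1 now gives the claims, because $\Phi_M\asymp M^{-\gamma_+}$ and
$$\gamma_0<\gamma_+\iff q<p-1+\frac1p,\qquad \gamma_0-\frac{q-1}p=\frac{(p-1)(p+1-q)}{p(2p-1)}>0.\qquad□$$

## G Limitations and Future Directions

All results concern SGD averaged over the second half of the run. The finite-sample bound in Theorem 4.1 allows a stable stepsize chosen from the horizon. The limit theorems and lower bounds keep the stepsize fixed, as the power-law model of Anonymous (2026) does. They are not minimax statements, and smaller stepsizes or robust updates can give different rates.

The convergence in Theorem 3.1 is for each fixed distribution, and we give no uniform rate for it. The constants $\psi=6$ and $\beta=1/4$ in the constructions have not been optimized. We have not proved almost-sure versions of these results or an analogue for stochastic heavy-ball.
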